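# Optimal Rates for Shuffling Methods under Over-Parameterization and the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized models are commonly trained in epochs, each of which visits all $n$ samples once. For Polyak-Łojasiewicz (PL) objectives with condition number $\kappa$ and growth constant $\rho$, Fan, Thrampoulidis and Schmidt proved that random reshuffling (RR) needs $\tilde O(\kappa(n+\sqrt{n\rho}))$ steps. We determine how far this can be improved by changing the data order and the step sizes. For sufficiently ill-conditioned problems the optimal complexity is $\tilde\Theta(\kappa\min\{\rho^2,\sqrt{n\rho}\})$, and RR attains it with a schedule that front-loads each epoch. The lower bound holds on one instance simultaneously for all permutations and all step sizes in $[0,2/L_{\max}]$, even if they are chosen with full knowledge of the objective. Consequently, every such method can need $\Omega(n^{1/3})$ times as many passes as SGD with replacement. We also show that no choice of step sizes in this range improves the known rate of the incremental gradient method.

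## 1 Introduction

The problem studied in this paper is the minimization of an average of $n$ losses,
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.$$
Stochastic gradient descent (SGD) draws an independent index at each step. Shuffling methods instead work in epochs, as in Algorithm 1. Random reshuffling (RR) draws the permutations uniformly and independently, and the incremental gradient method (IG) reuses one fixed permutation.

> **Algorithm 1 (Shuffling method).** Set $x^1_0=x_0$. For $t=1,\dots,T$:
> 1. Select a permutation $\pi^t$ of $[n]$.
> 2. For $j=0,\dots,n-1$, set $x^t_{j+1}=x^t_j-\eta^t_j\nabla f_{\pi^t_{j+1}}(x^t_j)$.
> 3. Set $x^{t+1}_0=x^t_n$.

All three methods converge linearly when $f$ is PL and the losses satisfy a growth condition with constant $\rho$. Up to a logarithm, SGD needs $\kappa\rho$ steps [2]. Fan et al. [1] obtained $\kappa(n+\sqrt{n\rho})$ for RR and $\kappa n\sqrt\rho$ for IG, so their guarantee for RR improves on SGD when $\rho>n$.

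Fan et al. state their algorithm with a separate step size $\eta^t_j$ for every iteration, but analyze a constant one. We ask what this unused freedom is worth, together with the freedom to choose the order. When $\rho\ge n$, neither improves the worst-case rate. When $\rho\ll n$, varying the step size inside the epoch removes the term $\kappa n$, but a polynomial gap to SGD remains.

## 2 Related Work

*Upper Bounds for Shuffling:* the analysis in [1] builds on [3,4], and these analyses use steps of order at most $1/(nL_{\max})$ for non-convex losses. Koloskova et al. [5] allow larger steps under bounded variance, with a factor $n$ in the variance term. For convex losses, Liu [6] recently showed that RR dominates SGD at all steps below $2/L_{\max}$. Under interpolation and quadratic growth, his restarted method needs $\tilde O(n+\kappa)$ steps. Our lower bound shows that this dominance fails when convexity is weakened to invexity.

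*Lower Bounds for Shuffling:* Safran and Shamir [7] gave lower bounds for RR and IG. The closest results to ours are the bounds for arbitrary permutations of Rajput et al. [8] and Cha et al. [9], and the bounds for IG of Kim et al. [10]. The last two papers allow non-convex losses and a relaxed growth condition. These bounds concern constant step sizes, and they scale with an additive noise level that is zero in our setting. Kim et al. leave varying step sizes for future work, and the recent survey [11] stresses that the lower bounds it collects do not transfer to other schedules. De Sa [12] gives an instance on which RR is slower than SGD at a particular step size.

*Oracle Bounds under the PL Condition:* lower bounds for general first-order methods are known for PL functions [13] and PL finite sums [14]. They do not involve a growth constant. A bound that covers arbitrary sampling also cannot separate shuffling from SGD.

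*Related Techniques:* Drori and Shamir [15] combine a steadily descending coordinate with noise in orthogonal coordinates, and Rajput et al. [8] give each loss a coordinate of its own. We use both devices. The idea that the iterate can remember the samples it has seen comes from non-smooth stochastic convex optimization, where Koren et al. [16] use it to separate sampling with and without replacement. Encoding such information in nearly orthogonal vectors follows Feldman [17] and Schliserman et al. [18]. Here the encoding must also be smooth, preserve the PL and growth conditions, and work for all step sizes at once. Our upper bound expresses the bias through the samples already used, as in Shamir [19].

## 3 Assumptions

We work under the assumptions of [1]. The constants are valid bounds and need not be the best ones for a given instance.

**Assumption 1 (Smoothness).** Each $f_i$ is bounded below and has an $L_{\max}$-Lipschitz gradient. The function $f$ attains its minimum $f^*$. We use $L=L_{\max}$ as its smoothness constant.

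**Assumption 2 ($\mu$-PL).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $\kappa=L_{\max}/\mu$.

**Assumption 3 (Interpolation).** If $\nabla f(x)=0$, then $\nabla f_i(x)=0$ for all $i$.

**Assumption 4 (Strong growth, SGC).** $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$.

**Assumption 5 (Weak growth, WGC).** $\frac1n\sum_i\|\nabla f_i(x)\|^2\le2\alpha L(f(x)-f^*)$ for all $x$. In this case we write $\rho=\alpha L/\mu$.

For PL functions the WGC implies the SGC with the same $\rho$. We prove the upper bound under the SGC and the lower bounds under the WGC, so each result holds under both.

A smooth function is *invex* if its stationary points are global minimizers. Smoothness, interpolation and invexity of all $f_i$ together imply the WGC with $\rho=\kappa$.

An *admissible run* is any execution of Algorithm 1 with all $\eta^t_j\in[0,2/L_{\max}]$. Its cost is $nT$, so a sample is counted even if its step size is zero. We are thus measuring passes over the data. If skipped samples were free, Algorithm 1 would contain SGD as a special case.

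Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Contributions

**Table 1.** Steps needed to reduce $f-f^*$ by a factor $\epsilon$, omitting constants and $\log(1/\epsilon)$, for $\rho\ge C$ and $\kappa\ge C\max\{\rho,n/\rho^2\}$. Rows in bold are new.

| | $\rho\le n^{1/3}$ | $n^{1/3}\le\rho\le n$ | $\rho\ge n$ |
|---|---|---|---|
| SGD, upper bound [2] | $\kappa\rho$ | $\kappa\rho$ | $\kappa\rho$ |
| RR, constant step, upper bound [1] | $\kappa n$ | $\kappa n$ | $\kappa\sqrt{n\rho}$ |
| **RR, front-loaded, upper bound** | $\kappa\rho^2$ | $\kappa\sqrt{n\rho}$ | as in [1] |
| **Any order and steps, lower bound** | $\kappa\rho^2$ | $\kappa\sqrt{n\rho}$ (†) | $\kappa\sqrt{n\rho}$ |
| IG, constant step, upper bound [1] | $\kappa n\sqrt\rho$ | $\kappa n\sqrt\rho$ | $\kappa n\sqrt\rho$ |
| **IG, any steps, lower bound** | $\kappa n\sqrt\rho$ | $\kappa n\sqrt\rho$ | $\kappa n\sqrt\rho$ |

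(†) For $n/\log^2n<\rho<n$ this entry loses a factor of at most $\sqrt{\log n}$.

*Any Order under SGC/WGC:* our lower bound holds for every admissible run. It therefore covers adaptive orders such as GraB [20], as well as random, cyclic, Polyak and line-search step sizes within the admissible range.

*RR under SGC/WGC:* a schedule that depends only on $n$, $\rho$ and $L_{\max}$ matches the lower bound. For $\rho\le n$ it improves the rate of [1] by the factor $\max\{n/\rho^2,\sqrt{n/\rho}\}$.

*IG under SGC/WGC:* the rate of [1] is optimal over all admissible step sizes, already in dimension three.

*Comparison with SGD:* for $\rho\le n$, no shuffling method improves on the guarantee of SGD by more than a constant, so the threshold $\rho\approx n$ found in [1] is necessary. For $\rho\le n/\log^2n$, every shuffling method is slower than SGD on our instance by a factor $\Omega(\min\{\rho,\sqrt{n/\rho}\})$. This factor peaks at $n^{1/3}$.

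## 5 Convergence Results

The rates are expressed through
$$\Gamma=\max\Big\{\frac n{\rho^2},\sqrt{\frac n\rho}\Big\},\qquad \Gamma^+=\Gamma+\min\Big\{\frac n\rho,\log n\Big\}.$$
We have $\Gamma^+\le2\Gamma$ unless $n/\log^2n<\rho<n$, and always $\Gamma^+\le(1+\sqrt{\log n})\Gamma$. The proofs are in Appendix C.

**Theorem 1 (Any order + $\mu$-PL).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $T\ge1$, $\rho\ge C$ and $\kappa\ge C\max\{\rho,n/\rho^2\}$. Then there are nonnegative invex losses satisfying Assumptions 1–5 in dimension $d\le Cn^2T$, and a point $x_0$ with $f(x_0)>f^*=0$, such that*
$$f(x)-f^*\ge\frac15\exp\Big(-\frac{C\,\Gamma^+T}{\kappa}\Big)\,(f(x_0)-f^*)$$
*for every admissible run of $T$ epochs and every convex combination $x$ of its iterates.*

**Remark 1.** For $\epsilon\le1/25$ this gives $nT=\Omega(\kappa(n/\Gamma^+)\log(1/\epsilon))$, and $n/\Gamma=\min\{\rho^2,\sqrt{n\rho}\}$. The two conditions on $\kappa$ are natural. Invex interpolating losses always allow $\rho\le\kappa$. If $\kappa\le n/\rho^2$, the next theorem reduces the error by a constant factor in a single epoch.

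**Theorem 2 (RR + $\mu$-PL).** *Suppose Assumptions 1, 2 and 4 hold with $n\ge2$ and $\rho\ge1$. Run RR with $\eta^t_j=\eta$ for $j<m$ and $\eta^t_j=0$ for $j\ge m$, where*

1. *$m=\lceil n/(16\rho)\rceil$ and $\eta=1/(4\rho L_{\max})$ if $\rho\le n^{1/3}$;*
2. *$m=\lceil\sqrt{n\rho}\,\rceil$ and $\eta=1/(200\rho L_{\max})$ if $n^{1/3}<\rho\le n/1000$;*
3. *$m=n$ and $\eta=1/(L_{\max}\max\{2n,\sqrt{8n\rho}\})$ otherwise.*

*Then*
$$\mathbb E[f(x^T_n)-f^*]\le\exp\big(-cT\min\{1,\Gamma/\kappa\}\big)\,(f(x_0)-f^*).$$

**Remark 2.** Case 3 is the result of [1]. Overall the complexity is $O((n+\kappa\min\{\rho^2,\sqrt{n\rho}\})\log(1/\epsilon))$, and the term $n$ is dominated in the range of Theorem 1. Taking $\rho$ proportional to $\kappa$ also settles the "Interp+Invex" setting of [1]: for $\kappa\ge Cn^{1/3}$, its optimal complexity is $\tilde\Theta(\kappa^{3/2}\sqrt n)$.

**Theorem 3 (IG + $\mu$-PL).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $T\ge1$ and $C\le\rho\le\kappa/C$, and fix a permutation. Then there are nonnegative invex losses on $\mathbb R^3$ satisfying Assumptions 1–5, and a point $x_0$ with $f(x_0)>f^*=0$, such that*
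$$f(x)-f^*\ge\frac15\exp\Big(-\frac{CT}{\kappa\sqrt\rho}\Big)\,(f(x_0)-f^*)$$
*for every admissible run of $T$ epochs with that permutation and every convex combination $x$ of its iterates.*

**Remark 3.** This matches [1, Theorem 2] up to constants. Hence $\rho\gtrsim n^2$ is necessary for the worst-case rate of IG to improve on the guarantee of SGD.

### 5.1 Proof Sketch

Take $\rho\le n$, and choose units in which $L_{\max}$ and $\|\nabla f\|$ are about one. Suppose an epoch makes $m$ steps whose sizes add up to $S$. Controlling the variance requires $S\lesssim m/\rho$.

The samples that remain in the epoch also give a biased gradient. The SGC bounds this bias by about $\sqrt{\rho m/n}$, and smoothness bounds it by about $Sm/n$. It suffices to keep either quantity small, which allows $S\approx n/\rho^2$ or $S\approx\sqrt{n/\rho}$. This is the source of $\Gamma$.

The lower bound enforces both constraints by placing obstacles along a slowly descending coordinate.

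A *gate* pushes the iterate back unless its accumulated noise is small. Crossing one takes $\Omega(\rho)$ samples when $\rho\lesssim n$, and $\Omega(\sqrt{\rho/n})$ epochs when $\rho\gtrsim n$.

A *turnstile* begins with about $n/(R\rho)$ gates, which consume at least $n/R$ samples. The iterate records these samples and then amplifies the record to length $R$. At the final barrier the record is decoded: recorded samples push forward, and unused samples push backward. These forces average to zero, so the barrier does not affect $f$. A shuffling method has only unused samples left, so it must wait for the next epoch.

The growth condition allows $R\lesssim\rho$, and the turnstile has length about $n/(R\rho)+R+\log n$. The best choice of $R$ gives length about $\Gamma+\log n$.

## 6 Conclusion

We have shown that $\kappa\min\{\rho^2,\sqrt{n\rho}\}\log(1/\epsilon)$ is the optimal complexity of shuffling methods on PL objectives under the SGC or the WGC. The RR rate of Fan et al. is optimal for $\rho\ge n$ and can be improved polynomially below that threshold. Their IG rate is optimal throughout the range we consider.

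Our bounds differ by up to $\sqrt{\log n}$ when $n/\log^2n<\rho<n$. The lower bounds do not cover $\rho\gg\kappa$, negative steps, or steps much longer than $1/L_{\max}$. The turnstile uses many more parameters than samples, and the optimal rate in fixed dimension remains open.

## A Hard Instances for the SGC and WGC

Let $\psi(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$ and positive on $(0,\infty)$. It satisfies $0\le\psi'\le2$ everywhere and $\psi'\ge1$ on $[\frac14,\frac34]$.

For an interval $I=[a,a']$ of length at least $2\ell$, define the window
$$W_{I,\ell}(u)=\psi\Big(\frac{u-a}\ell\Big)\psi\Big(\frac{a'-u}\ell\Big).$$
It vanishes outside $(a,a')$ and equals $1$ on its *plateau* $[a+\ell,a'-\ell]$. Also $|W_{I,\ell}'|\le2/\ell$ and $|W_{I,\ell}''|\le C/\ell^2$.

**Noise vectors.** We use two families with $\sum_i\xi_i=0$ and $\frac12\le\|\xi_i\|\le1$.

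- The *simplex* family is $\xi_i=e_i-\frac1n\mathbf 1\in\mathbb R^n$.
- The *scalar* family is $\xi_i=1$ for $i\le\lfloor n/2\rfloor$ and $\xi_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise.

**Obstacles.** Fix $\sigma\ge1$. An *obstacle of length $N\ge80$* has two ingredients. The first is a nonempty collection of non-overlapping intervals of length $80$ in $[0,N]$, called *gates*. They define $b=1600\sum_{\text{gates }I}W_{I,40}$, which satisfies $0\le b\le1600$ and $|b'|\le80$.

The second is a family of $C^1$ functions $r_i(u,v)$ that vanish for $u\notin(0,N)$ and satisfy:

- **(O1)** $\nabla r_i$ is $K$-Lipschitz, $r_i\ge-KN$, $|\partial_ur_i|\le KN$, and $\frac1n\sum_i\|\nabla r_i\|^2\le K\sigma^2$.
- **(O2)** $|\frac1n\sum_i\partial_ur_i|\le\frac14$ everywhere. For $u$ up to the right end of the last gate, $|\partial_ur_i|\le\frac14$ for each $i$.

Here $K$ is the absolute constant produced in Lemma 4. The choice $r_i=0$, with no variable $v$, is allowed. With one more scalar variable $\zeta$, whose only role is to ensure invexity, put
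$$q_i(u,y,v,\zeta)=b(u)\psi(\|y\|-1)+r_i(u,v)+\tfrac1{100}W_{[0,N],1}(u)\tanh\zeta .$$

**The instance.** Let $\lambda>0$ satisfy
$$\lambda(\sigma^2+N)\le c_0, \tag{1}$$
where $c_0\le1/100$ is a sufficiently small constant depending only on $K$. Put $\nu=\sigma\lambda$, and for a scalar $s$ define
$$X=\sqrt{s^2+\|y\|^2},\qquad P_1=\nu X,\qquad P_2=\sqrt{\nu^2s^2+\|y\|^2},\qquad P=P_1P_2,$$
$$F_i(s,y)=\frac\lambda2s^2+P(s,y)+\frac\nu4\,s\langle\xi_i,y\rangle .$$
Let $s_k=\big(\frac{1-\lambda N}{1+\lambda N}\big)^k$ and $a_k=\lambda s_k$. The losses are
$$f_i(s,y,\zeta,v_0,\dots,v_T)=F_i(s,y)+\sum_{k=0}^Ta_k^2\,q_i\Big(\frac{s_k-s}{a_k},\frac y{a_k},\frac{v_k}{a_k},\frac\zeta{a_k}\Big). \tag{2}$$
The initial point $x_0$ has $s=1$ and all other coordinates zero.

The *local coordinates* for index $k$ are $u=(s_k-s)/a_k$, $\bar y=y/a_k$ and $\bar v=v_k/a_k$. *Cell $k$* is the slab $-N\le u<N$. Consecutive cells are adjacent, and the $k$-th summand in (2) is supported in the half $0\le u\le N$. Inside cell $k$,
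$$\lambda s/a_k=1-\lambda u\in[0.99,1.01]. \tag{3}$$

**Proposition 1.** *There is an absolute constant $K_1$ such that:*

*(a) Each $f_i$ is $K_1$-smooth and invex, satisfies $f_i\ge\frac\lambda4X^2$, and vanishes when $X=0$. Also $f(x_0)\le\lambda$.*

*(b) $\frac1n\sum_i\|\nabla f_i\|^2\le K_1\sigma^2\lambda f$.*

*(c) $\|\nabla f\|^2\ge\lambda f/16$.*

*Proof.* We have $P_1\le P_2\le X$. For $X>0$ and $\theta=P_1/P_2$,
$$\nabla_yP=(\theta+\nu^2/\theta)\,y,\qquad\partial_sP=\nu^2(\theta+1/\theta)\,s. \tag{4}$$
Moreover $\|\nabla P_1\|\le\nu$, $\|\nabla P_2\|\le1$, $\|\nabla^2P_1\|\le\nu/X$ and $\|\nabla^2P_2\|\le1/P_2$. Hence $\|\nabla P\|\le2\nu X$ and $\|\nabla^2P\|\le4$, so $P$ is $4$-smooth on the whole space.

(a) Each $q_i$ is $C$-smooth, and the rescaling in (2) preserves this. The summands have disjoint supports, so $f_i$ is $C$-smooth.

Since $P\ge\nu X\|y\|$, we have $F_i\ge\frac\lambda2s^2+\frac34\nu\|y\|^2$. By (O1), (1) and (3), the sum in (2) is at least $-CN\lambda^2s^2\ge-\frac\lambda4s^2$. This gives $f_i\ge\frac\lambda4X^2$. All terms vanish when $X=0$, and $f(x_0)=\lambda/2+\nu^2\le\lambda$.

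For invexity, note that $\partial_\zeta f_i>0$ wherever $0<u<N$ in one of the cells $0,\dots,T$. Elsewhere $\nabla f_i=\nabla F_i$. The function $F_i$ is homogeneous of degree two, so $\langle\nabla F_i,(s,y)\rangle=2F_i$, which is positive unless $X=0$.

(b) We have $\|\nabla F_i\|\le4\nu X$. By (O1) and (3), the gradient of the sum in (2) has mean square at most $C\sigma^2\lambda^2s^2$. Thus $\frac1n\sum_i\|\nabla f_i\|^2\le C\sigma^2\lambda^2X^2$, and (a) finishes the proof.

(c) By (O2), $|\frac1n\sum_ir_i|\le N/4$. Hence $f\le\lambda s^2+P$ by (1). Since $\sum_i\xi_i=0$ and $b\psi'\ge0$, equation (4) gives $\|\nabla_yf\|\ge\theta\|y\|$.

Suppose $\|y\|\ge\nu|s|$. Then $P_2\le\sqrt2\|y\|$, so $\|\nabla f\|^2\ge\nu^2X^2/2$. Also $f\le2\nu X^2$, so $\|\nabla f\|^2\ge\nu f/4\ge\lambda f/4$.

Suppose $\|y\|<\nu|s|$. Then $\theta\ge1/\sqrt2$ and $P\le2\nu^2s^2$, so $f\le2\lambda s^2$. It suffices to show $\|\nabla f\|^2\ge\lambda^2s^2/8$.

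- If $\|y\|\ge\lambda|s|/2$, this follows from the bound on $\nabla_yf$.
- Otherwise the gate term vanishes, because $\|\bar y\|<1$ if the point lies in a cell. Since $\partial_sP$ has the sign of $s$, (O2) and (3) give $|\partial_sf|\ge\lambda|s|(1-0.27/0.99)\ge\lambda|s|/2$. ∎

## B Useful Lemmas

Put
$$\Lambda=3202,\qquad\eta_0=\min\Big\{\frac1{2\Lambda},\frac1{2K+4}\Big\},\qquad\sigma_0=120\Lambda,\qquad M=\frac{\sigma^2}{\sigma_0^2},\qquad\tau=\frac1{2\Lambda n}.$$
In this appendix $\sigma\ge\sigma_0$. We follow an arbitrary run on (2) with step sizes in $[0,\eta_0]$, up to the first time, if any, that it reaches cell $T+1$.

**Lemma 1 (Local dynamics).** *All iterates satisfy $\|y\|\le\nu s$. In particular, $\|\bar y\|\le\sigma$ whenever $u\ge0$. A step with index $i$ and size $\eta$ acts on the local coordinates of the current cell by*
$$\begin{aligned}u^+&=u+\eta\big(\gamma-b'(u)\psi(\|\bar y\|-1)-\partial_ur_i(u,\bar v)\big),\\ \bar y^+&=(1-\eta\omega)\bar y-\eta\tilde\sigma\xi_i,\\ \bar v^+&=\bar v-\eta\nabla_vr_i(u,\bar v).\end{aligned}$$
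*The scalars depend on the step and satisfy $\gamma\in[0.9,1.1]$, $\tilde\sigma\in[\sigma/5,\sigma/3]$ and $\omega\in[0.7,\Lambda]$, with $\omega\le2$ if $\|\bar y\|>2$. The variables $v_k$ of the other cells do not change. A step that leaves a cell lands in the next cell, at a point with $u<0$.*

*Proof.* Assume $\|y\|\le\nu s$, which holds at $x_0$. Then $\theta\in[1/\sqrt2,1]$, and (4) gives $\lambda s\le\partial_sF_i\le(1+3\sigma^2\lambda)\lambda s$. Differentiating (2) yields the stated updates with
$$\gamma=\frac{\partial_sF_i}{a_k}-\frac{W'_{[0,N],1}(u)\tanh(\zeta/a_k)}{100},\qquad\tilde\sigma=\frac{\sigma(1-\lambda u)}4,\qquad\omega=\theta+\frac{\nu^2}\theta+\frac{b(u)\psi'(\|\bar y\|-1)}{\|\bar y\|}.$$
The last fraction is zero unless $1<\|\bar y\|<2$, and it is at most $3200$. The ranges now follow from (1) and (3).

By (O1), $|u^+-u|\le\eta(K+2)N\le N/2$. Also, $u$ cannot decrease when $u\le0$. Since $a_{k+1}\ge0.98a_k$, the claim about leaving a cell follows.

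Finally, $\|y^+\|\le(1-0.7\eta)\nu s+\eta\nu s/4=(1-0.45\eta)\nu s$. By (1), $s^+\ge s(1-2(K+2)\lambda N\eta)\ge(1-0.45\eta)s$. This closes the induction. ∎

By (O2), a step that starts at or before the right end of the last gate changes $u$ by at most $82\eta_0<0.02$.

Consider a gate $[a,a+80]$ in some cell, and the first iterate with $u>a+30$. The *crossing* of the gate is the maximal string of consecutive steps that ends at this iterate and in which every step starts in $[a+10,a+30]$. It begins at a point with $u\le a+11$. A run that leaves a cell has crossed all its gates, and different crossings share no steps.

**Lemma 2 (Gates).**

*(a) For the scalar family and the order $1,\dots,n$, every crossing meets at least $\sigma/120$ epochs.*

*(b) For the simplex family with $M\ge n$, every crossing meets at least $\sigma/(120\sqrt n)$ epochs.*

*(c) For the simplex family, a crossing contained in one epoch has more than $M$ steps of size at least $\tau$.*

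*Proof.* Let $V=u-15\|\bar y\|/\sigma$. Over a crossing, $V$ increases by at least $19-15=4$. Throughout the crossing $b'(u)\ge40$ and $u^+-u\le1.35\eta$.

Call a step *quiet* if it starts with $\|\bar y\|\le2$, and *noisy* otherwise. A noisy step has $u^+-u\le(1.35-40)\eta$ and $\|\bar y^+-\bar y\|\le\frac73\sigma\eta$, so it does not increase $V$. A quiet step has $\|\bar y^+\|-\|\bar y\|\ge\eta\sigma/10-4$, so it increases $V$ by at most $60/\sigma$.

Split each epoch into blocks of consecutive steps. In case (a), use the two blocks on which $\xi_i$ is constant. Otherwise use at most three blocks, each with at most $n/2$ steps.

Fix the part of one block that lies in the crossing. If it has no quiet step, $V$ does not increase on it. Otherwise let $j_1\le j_2$ be its first and last quiet steps. All sums below run over $j_1\le j<j_2$. From the start of step $j_1$ to the start of step $j_2$, $V$ increases by at most $1.5\sum\eta_j+30/\sigma$. The increase on the whole part is therefore at most $1.5\sum\eta_j+90/\sigma$.

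Let $\Pi_j=\prod_{j<l<j_2}(1-\eta_l\omega_l)\in(0,1]$ and $\Theta=\sum\eta_j\Pi_j$. Write $i_j$ for the index used at step $j$. Unrolling the recursion for $\bar y$ gives
$$\Big\|\sum\eta_j\Pi_j\tilde\sigma_j\xi_{i_j}\Big\|=\|\Pi_{j_1-1}\bar y_{j_1}-\bar y_{j_2}\|\le4. \tag{5}$$
Telescoping gives $1-\Pi_{j_1-1}=\sum\eta_j\omega_j\Pi_j\le\Lambda\Theta$. So $\Theta\le1/(2\Lambda)$ implies $\Pi_j\ge\frac12$ for every $j$, and then $\sum\eta_j\le2\Theta$. We conclude that
$$\Theta\le\frac1{2\Lambda}\quad\Longrightarrow\quad V\text{ increases by at most }3\Theta+\frac{90}\sigma\text{ on this part.} \tag{6}$$

(a) The $\xi_{i_j}$ are all equal, so (5) gives $\Theta\le40/\sigma\le1/(2\Lambda)$. By (6), $V$ increases by at most $420/\sigma$ per epoch.

(b) For at most $n/2$ distinct indices and any scalars $w_j$, we have $\|\sum w_j\xi_{i_j}\|^2=\sum w_j^2-\frac1n(\sum w_j)^2\ge\frac12\sum w_j^2$. Hence (5) implies
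$$\sum(\eta_j\Pi_j)^2\le800/\sigma^2. \tag{7}$$
By Cauchy–Schwarz, $\Theta\le20\sqrt n/\sigma\le1/(2\Lambda)$. By (6), $V$ increases by at most $450\sqrt n/\sigma$ per epoch.

(c) Suppose at most $M$ steps have size at least $\tau$. Inequality (7) holds for any $M$. Applying it to these steps, and bounding the other steps by $\tau$, gives $\Theta\le\sqrt{800M}/\sigma+n\tau/2\le1/(2\Lambda)$ in each block. By (6), the total increase of $V$ is at most $3\big(\frac3{2\Lambda}+\frac{90}{\sigma_0}\big)<4$, a contradiction. ∎

The next lemma encodes a set of samples in a unit vector and decodes it smoothly.

**Lemma 3 (Encoding).** *Let $R\ge1$. There are a $C^2$ map $\Phi$ from $\mathbb R^n$ to the unit sphere of $\mathbb R^{6n(n+1)}$ and $C^1$ functions $H_1,\dots,H_n$ on $\mathbb R^{6n(n+1)}$ with the following properties.*

*(a) The first and second derivatives of $\Phi$ are bounded by $n^{K_2}$, for an absolute constant $K_2$.*

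*(b) $\sum_iH_i=0$, $-1\le H_i\le R$, $\|\nabla H_i\|\le C$, and $\nabla H_i$ is $(C/R)$-Lipschitz. Moreover $\frac1n\sum_i(H_i^2+R^2\|\nabla H_i\|^2)\le CR$.*

*(c) Suppose at least $n/R$ coordinates of $z$ are at least $\tau/8$, and $z_i=0$. Then at $w=h\Phi(z)$ with $h\ge0$,*
$$H_i(w)=-\frac{h^2}{R^2+h^2},\qquad\nabla H_i(w)=-\frac{2R^2w}{(R^2+h^2)^2}.$$

*Proof.* By Hoeffding's inequality, a random normalized sign vector in $\mathbb R^{6n}$ has inner product above $\frac12$ with a given unit vector with probability at most $e^{-6n/8}<2^{-n}$. We can therefore choose greedily unit vectors $\chi_S$, one for each $S\subseteq[n]$, with pairwise inner products at most $\frac12$.

(a) Put $\hat z=8(2n+3)z/\tau$. For $p=1,\dots,n+1$, let
$$\phi_p(z)=\sum_{S\subseteq[n]}\chi_S\prod_{i\in S}\psi(\hat z_i-2p)\prod_{i\notin S}\psi(2p-\hat z_i).$$
At any $z$, only the term with $S=S_p(z):=\{i:\hat z_i>2p\}$ can have a nonzero value or a nonzero derivative of order at most two. So $\phi=(\phi_1,\dots,\phi_{n+1})$ and these derivatives are bounded by a polynomial in $n$.

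One of the $n+1$ disjoint intervals $(2p-1,2p+1)$ contains no $\hat z_i$, and for that $p$ we have $\|\phi_p\|=1$. Thus $\|\phi\|\ge1$, and $\Phi=\phi/\|\phi\|$ satisfies (a).

(b) For $a\in\mathbb R^{6n}$ let $U_S(a)=\|a\|^2\psi(10\langle a,\chi_S\rangle/\|a\|-9)$, with $U_S(0)=0$. This function is homogeneous of degree two and $C$-smooth, with $0\le U_S(a)\le\|a\|^2$ and $\|\nabla U_S(a)\|\le C\|a\|$. Its support is a cone of half-angle $\arccos0.9<30^\circ$ around $\chi_S$, so different supports meet only at the origin. On the ray through $\chi_S$ we have $U_S(a)=\|a\|^2$ and $\nabla U_S(a)=2a$.

Let $d_i(S)=\frac n{|S|}\mathbf 1\{i\in S\}-1$ if $|S|\ge n/R$, and $d_i(S)=0$ otherwise. Then
$$\sum_id_i(S)=0,\qquad-1\le d_i(S)\le R,\qquad\frac1n\sum_id_i(S)^2\le R.$$
For $w=(w_1,\dots,w_{n+1})$ define
$$G_i(w)=\sum_p\sum_Sd_i(S)U_S(w_p),\qquad Y=R^2+\|w\|^2,\qquad H_i=G_i/Y.$$
It follows that $\sum_iH_i=0$ and $-1\le H_i\le R$.

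Let $A_i^2=\sum d_i(S)^2\|w_p\|^2$, summed over the pairs $(p,S)$ with $w_p$ in the support of $U_S$. Each nonzero $w_p$ occurs at most once, so
$$|G_i|\le A_i\|w\|,\qquad\|\nabla G_i\|\le CA_i,\qquad A_i\le R\|w\|,\qquad\frac1n\sum_iA_i^2\le R\|w\|^2.$$
From $\nabla H_i=\nabla G_i/Y-2G_iw/Y^2$ we get $\|\nabla H_i\|\le CA_i/Y\le C$. We also get $|H_i|+R\|\nabla H_i\|\le CA_i/\sqrt Y$, which gives the mean-square bound.

The map $\nabla G_i$ is $CR$-Lipschitz, because the blocks are separate and the cones are disjoint. Hence $\nabla H_i$ is locally Lipschitz, with derivative at most $CR/Y\le C/R$ almost everywhere.

(c) Each block $w_p$ lies on the ray through $\chi_{S_p(z)}$. The set $S_p(z)$ contains every $j$ with $z_j\ge\tau/8$ and does not contain $i$. So $d_i(S_p(z))=-1$ for all $p$. This gives $G_i(w)=-\|w\|^2$ and $\nabla G_i(w)=-2w$, and the formulas follow. ∎

Call an obstacle *blocking* if every run has the following property for all $k\le T$: if cell $k$ has not been visited when an epoch begins, then cell $k+1$ is not reached in that epoch.

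**Lemma 4 (Turnstile).** *For the simplex family and $1\le R\le\sigma^2$, there is a blocking obstacle with $\dim v\le Cn^2$ and*
$$N\le C\Big(\frac n{RM}+R+\log n\Big).$$

*Proof.* Let $J=\lceil n/(RM)\rceil$ and $\delta=n^{-K_2}/8$. Let $[0,N]$ consist of consecutive intervals $I_1,\dots,I_4$ of lengths
$$80J+2,\qquad4,\qquad16R+30\big(R+\log(3/\delta)\big),\qquad2R.$$
Fill $[1,80J+1]$ with $J$ gates. For $v=(z,w)$, define
$$\begin{aligned}r_i(u,z,w)={}&-\tfrac18W_{I_1,1}(u)\sin z_i-\delta\,W_{I_2,1}(u)\frac{\langle w,\Phi(z)\rangle}{\sqrt{1+\|w\|^2}}\\&-R\,W_{I_3,8R}(u)\tanh\frac{\sqrt{1+\|w\|^2}}R+4R\,W_{I_4,R}(u)H_i(w).\end{aligned}$$

At most one term is active at any $u$. Each of the first three has $u$-derivative at most $\frac14$ in absolute value, and gradient and Hessian bounded by $C$. For the second term this uses Lemma 3(a).

By Lemma 3(b), the fourth term sums to zero over $i$, is at least $-4R$, and has $u$-derivative at most $8R$ in absolute value. Its gradient has mean square at most $CR\le C\sigma^2$, and Lipschitz constant at most $CR(R^{-2}\cdot R+R^{-1}+R^{-1})\le C$. Thus (O1) and (O2) hold with an absolute constant $K$ that does not depend on $c_0$ or $\eta_0$.

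Now follow a run during an epoch in which it first enters a given cell, and write $\bar v=(z,w)$. By Lemma 1 it enters with $u<0$, $z=0$ and $w=0$. We show that it stays in the cell for the rest of the epoch.

*Recording in $I_1$.* Until the run first passes $I_1$, we have $w=0$. Each index $i$ is used at most once, and its use sets $z_i=\eta W_{I_1,1}(u)/8$. Let $z^\circ$ be the value of $z$ when $I_1$ is first passed. All $J$ gates have been crossed within this epoch. By Lemma 2(c), at least $JM\ge n/R$ coordinates of $z^\circ$ are at least $\tau/8$. Every index $i$ used later in the epoch has $z^\circ_i=0$.

*An invariant.* Suppose $z=z^\circ$ and $w=h\Phi(z^\circ)$ with $h\ge0$. In $I_2$, the $z$-gradient is a multiple of $D\Phi(z)^\top\Phi(z)$, which is zero because $\|\Phi\|\equiv1$. In $I_3$ and $I_4$ there is no dependence on $z$. The update of $w$ keeps its direction, with
$$h^+=h+\frac{\eta\,\delta\,W_{I_2,1}(u)}{(1+h^2)^{3/2}}\quad\text{in }I_2,\qquad h^+=h+\frac{\eta\,W_{I_3,8R}(u)\,h}{\sqrt{1+h^2}}\operatorname{sech}^2\frac{\sqrt{1+h^2}}R\quad\text{in }I_3.$$
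In $I_4$, Lemma 3(c) shows that $w$ is multiplied by a factor of at least one. So in all three intervals the form of $(z,w)$ is preserved and $h$ does not decrease.

In $I_2\cup I_3$ we have $0.65\eta\le u^+-u\le1.35\eta$. Hence the step sizes used in traversing either plateau add up to at least $0.7$ times its length.

*Encoding in $I_2$.* The plateau has length $2$, so the run leaves $I_2$ with $h\ge\min\{1,1.4\,\delta/2^{3/2}\}\ge\delta/3$.

*Amplifying in $I_3$.* While $h\le R$ on the plateau, the bound $\operatorname{sech}^2\sqrt2\ge\frac15$ gives $h^+\ge h+\frac{\eta h}{5(1+h)}$. Thus $h+\log h$ increases by at least
$$\frac{\eta h}{5(1+h)}+\frac\eta{10(1+h)}\ge\frac\eta{10}.$$
The step sizes on this plateau add up to at least $21(R+\log(3/\delta))$. If $h$ stayed at most $R$, then $h+\log h$ would end above $2R$, which is impossible. So the run can enter $I_4$ only with $h\ge R$.

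*Blocking in $I_4$.* By Lemma 3(c),
$$u^+-u=\eta\Big(\gamma+4R\,W'_{I_4,R}(u)\frac{h^2}{R^2+h^2}\Big).$$
This is less than $0.02$ in absolute value. On $[N-\frac34R,\,N-\frac14R]$ we have $RW'_{I_4,R}\le-1$, so $u^+-u\le\eta(1.1-2)\le0$. This interval has length at least $\frac12$ and cannot be passed. A backward step out of $I_4$ lands in $I_3$, where the invariant persists and the run moves forward again. The run therefore stays in the cell until the epoch ends. ∎

## C Main Theorem Proofs

### C.1 Theorem 1 Proof

*Scaling.* Put $L_1=\max\{K_1,2/\eta_0\}$, $\lambda=32L_1/\kappa$ and $\sigma^2=\rho/(16K_1)$. The hypothesis $\rho\ge C$ ensures $\sigma\ge\sigma_0$, and $M$ is an absolute multiple of $\rho$.

Multiply the losses (2) by $L_{\max}/L_1$. By Proposition 1, the resulting losses are nonnegative, invex and $L_{\max}$-smooth, and they vanish on a common set. Their average is $\mu$-PL, and $\frac1n\sum_i\|\nabla f_i\|^2\le2\rho\mu f$. So Assumptions 1–5 hold. An admissible run on these losses is a run on (2) with steps at most $2/L_1\le\eta_0$.

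We will choose $N\le C(1+\Gamma^+)$. Both $\sqrt{n/\rho}$ and $n^{1/3}$ are weighted geometric means of $\rho$ and $n/\rho^2$, and $\log n\le3n^{1/3}$. Hence $\Gamma^+\le4\max\{\rho,n/\rho^2\}$, and the hypothesis on $\kappa$ implies (1).

*From cells to function values.* Suppose a run gets no further than cell $k$. Then every convex combination $x$ of its iterates has $s\ge0.99s_k\ge0.99e^{-3\lambda Nk}$. By Proposition 1(a),
$$f(x)\ge\tfrac15e^{-6\lambda Nk}f(x_0). \tag{8}$$
It remains to choose an obstacle for which $Nk\le C\Gamma^+T$. We use the simplex family.

*Case $M\ge n$.* Take a single gate, $r_i=0$ and $N=80$. By Lemma 2(b), each crossing meets at least $D=\sigma/(120\sqrt n)\ge2$ epochs, so it contains at least $D/2$ boundaries between epochs. Crossings are disjoint in time, so $k\le2T/D\le T$. Therefore $Nk\le CT\sqrt{n/\rho}$.

*Case $M<n$.* Two blocking obstacles are available.

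- Take $\lceil n/M\rceil$ adjacent gates and $r_i=0$. By Lemma 2(c), crossing them all in one epoch would take more than $n$ steps. The length is at most $Cn/\rho$.
- Take the obstacle of Lemma 4 with $R=\min\{M,\sqrt{n/M}\}\in[1,\sigma^2]$. Since $R\le n/(RM)=\max\{n/M^2,\sqrt{n/M}\}$, the length is at most $C(\Gamma+\log n)$.

The shorter of the two has $N\le C\Gamma^+$. The run starts in cell $0$, so by induction it is in a cell of index at most $t$ after epoch $t$. Thus $k\le T$.

In both cases the dimension is at most $n+2+C(T+1)n^2$. ∎

### C.2 Theorem 2 Proof

In case 3 we apply [1, Theorem 1]. It states that under Assumptions 1, 2 and 4, RR with a constant step $\eta\le\min\{\frac1{2nL_{\max}},\frac1{2\sqrt2L_{\max}\sqrt{n\rho}}\}$ satisfies
$$\mathbb E[f(x^T_n)-f^*]\le(1-n\mu\eta/4)^T(f(x_0)-f^*).$$
In this case $\Gamma=\sqrt{n/\rho}<32$, so $n\mu\eta\ge\Gamma/(64\kappa)$, as required.

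For cases 1 and 2, condition on the start of an epoch and drop the superscript $t$. Write $g_j=\nabla f(x_j)$, $\hat g_j=\nabla f_{\pi_{j+1}}(x_j)$ and $\Delta_j=\mathbb E[f(x_j)-f^*]$. Let $\mathbb E_j$ denote expectation given $\pi_1,\dots,\pi_j$. Every $j<m$ satisfies $j\le n/2$, so
$$\mathbb E_j\hat g_j=g_j-\beta_j,\qquad\beta_j:=\frac1{n-j}\sum_{l\le j}\big(\nabla f_{\pi_l}(x_j)-g_j\big),\qquad\mathbb E_j\|\hat g_j\|^2\le2\rho\|g_j\|^2.$$
Smoothness and $\eta\le1/(4\rho L)$ give
$$\big|\Delta_{j+1}-\Delta_j+\eta\,\mathbb E\langle g_j,g_j-\beta_j\rangle\big|\le\frac\eta4\,\mathbb E\|g_j\|^2. \tag{9}$$

*Case 1.* By Cauchy–Schwarz and the SGC, $\|\beta_j\|^2\le\frac{4j\rho}n\|g_j\|^2\le\frac14\|g_j\|^2$. Then (9) and the PL inequality give $\Delta_{j+1}\le(1-\eta\mu/2)\Delta_j$. Hence
$$\Delta_m\le\exp\Big(-\frac n{128\rho^2\kappa}\Big)\Delta_0,$$
and $\Gamma=n/\rho^2$ in this case.

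*Case 2.* Here $\lceil\rho\rceil\le m\le2\sqrt{n\rho}$. Define
$$G=\sum_{j<m}\mathbb E\|g_j\|^2,\qquad B=\sum_{j<m}\mathbb E\|\beta_j\|^2,\qquad Q=G+B.$$
We first show that $B\le G/4$. Splitting $x_j-x_0$ into its conditional means and a martingale gives
$$\mathbb E\|x_j-x_0\|^2\le4\eta^2jQ+4\eta^2\rho G\le4\eta^2(j+\rho)Q. \tag{10}$$
Next, average the inequality $\|g_0\|^2\le2\mathbb E\|g_j\|^2+2L^2\mathbb E\|x_j-x_0\|^2$ over $j<\lceil\rho\rceil$. By (10),
$$\|g_0\|^2\le2G/\rho+16L^2\eta^2\rho Q\le3Q/\rho. \tag{11}$$

For $n$ vectors with mean zero and mean square $\bar\sigma^2$, the sum of $j$ of them drawn without replacement has mean square $\frac{j(n-j)}{n-1}\bar\sigma^2\le j\bar\sigma^2$ [3, Lemma 1]. We apply this to the vectors $\nabla f_i(x_0)-g_0$, and use that $\nabla f_i-\nabla f$ is $2L$-Lipschitz. With (10) and (11),
$$\mathbb E\|\beta_j\|^2\le\frac4{n^2}\Big(2j\rho\|g_0\|^2+8j^2L^2\,\mathbb E\|x_j-x_0\|^2\Big)\le\frac{24m+256m^3L^2\eta^2}{n^2}\,Q.$$
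Summing over $j<m$ gives
$$B\le\Big(\frac{96\rho}n+4096\rho^2L^2\eta^2\Big)Q\le(0.096+0.1024)\,Q\le\frac Q5.$$
So $B\le G/4$, and therefore $\sum_{j<m}\mathbb E|\langle g_j,\beta_j\rangle|\le\sqrt{GB}\le G/2$.

Summing (9) now yields
$$\Delta_m\le\Delta_0-\eta G/4,\qquad\Delta_j\ge\Delta_0-2\eta G\quad(j\le m).$$
By the second inequality and the PL condition, $G\ge2\mu m(\Delta_0-2\eta G)$. Rearranging,
$$\eta G\ge\frac{2\mu m\eta}{1+4\mu m\eta}\,\Delta_0\ge\frac25\min\{1,\mu m\eta\}\,\Delta_0.$$
Thus $\Delta_m\le(1-\frac1{10}\min\{1,\mu m\eta\})\Delta_0$, where $\mu m\eta\ge\Gamma/(200\kappa)$.

In both cases $x_n=x_m$, and iterating over the $T$ epochs proves the theorem. ∎

### C.3 Theorem 3 Proof

Relabel the losses so that the order is $1,\dots,n$. Use the scalar family, a single gate, $r_i=0$ and $N=80$. The variables are then $(s,y,\zeta)\in\mathbb R^3$. Scale as in Appendix C.1. The hypothesis $C\le\rho\le\kappa/C$ gives $\sigma\ge\sigma_0$ and (1).

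By Lemma 2(a), each crossing meets at least $\sigma/120\ge2$ epochs. The counting argument of Appendix C.1 shows that the run gets no further than cell $k\le240T/\sigma\le CT/\sqrt\rho$. Substituting this into (8) completes the proof. ∎
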